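# Residual plasticity limits neuromodulatory credit assignment in a tightly balanced neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical synapses must learn with little information about errors. Aljadeff et al. (2019) proposed that Hebbian, cholinergic, noradrenergic and inhibitory plasticity together let a neuron approach its storage capacity. We ask how far this mechanism can be improved. We study a tightly balanced neuron with $N$ hard-bounded excitatory synapses, learning random binary associations with coding level $f$. The proposed rule keeps changing synapses, on average, when responses are correct. We prove that every additive three-factor rule with this property has an error floor. For $0<\gamma\le1/3$, it can sustain an error rate $N^{-\gamma}$ for at most $(1+o(1))N/[16\gamma f(1-f)\ln N]$ associations. This holds for every step size and initial condition, even if a controller that knows the task resets the pairing rates, within fixed limits, after each cycle. A rule that ignores the neuron's output reaches 80% of the bound. Subtracting a baseline from the cholinergic gate removes the floor and gives a capacity linear in $N$.

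# Introduction

A perceptron trained with the Delta-rule stores a number of random associations proportional to its number of synapses (Cover, 1965; Gardner, 1988). This rule needs the signed error on every trial. Aljadeff et al. (2019) replaced it with four experimentally motivated mechanisms: Hebbian plasticity, plasticity gated by acetylcholine (ACh), plasticity gated by noradrenaline (NE), and inhibitory plasticity that maintains excitatory/inhibitory (E/I) balance. In simulations, their rule reached 80–90% of the Delta-rule's capacity at matched margin, and about a third at zero margin. Their theory treats two associations at a time. It leaves open whether better parameters, or better control of the neuromodulators, could close the gap.

Weights set by a Hebbian formula store only of order $N/\ln N$ patterns without error (McEliece et al., 1987). Signal-to-noise analyses extend to nonlinear synapses (Sompolinsky, 1986), to optimised local rules (Dayan and Willshaw, 1991), and to bounded synapses driven by imposed activity (Amit and Fusi, 1994; Brunel et al., 1998). These results do not apply to the four-mechanism rule. There the neuron's own spikes drive plasticity, and its errors adjust the pairing rates. Over a long run, an unlimited amount of information can pass through these loops.

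Here we show that bounded synapses cannot accumulate this information if plasticity has a non-zero mean on correct trials. We bound the error of the stochastic, closed-loop excitatory dynamics with an explicit exponent. We then show that the bound is nearly attained without feedback. Finally, we give a rule with the same rare, one-sided ACh signal that learns every solvable task.

# Results

## Plasticity mechanisms together leave a residue on correct trials

The task consists of $P$ inputs $X_\mu\in\{0,1\}^N$ with targets $Y_\mu\in\{0,1\}$. All entries are independent and equal 1 with a fixed probability $0<f<1$. Each *cycle* presents every input once, in a fresh random order.

**Tight balance.** We adopt the tight-balance limit of Aljadeff et al. (their Supp. Mat. S5), in which the currents satisfy $c^I_\mu=ac^E_\mu+b$ with $a<1$. The upper bound on excitatory weights is a fixed multiple of $1/N$. After rescaling, the current relative to threshold and the output are

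$$d_\mu(w)=\frac1N\sum_{i=1}^Nw_iX_{\mu i}-\vartheta,\qquad y=\Theta(d_\mu+M),\qquad w\in[0,1]^N. \tag{1}$$

Here $\Theta$ is 1 for positive arguments and 0 otherwise. A trial is an *error* if $\Theta(d_\mu)\ne Y_\mu$. We write $\mathcal E_T$ for the expected fraction of errors in the first $T$ cycles, given the task.

**Neuromodulation.** On each trial the ACh gate $\eta_{\rm A}$ opens with probability $\rho_{\rm A}Y_\mu$, and the NE gate $\eta_{\rm N}$ opens with probability $\rho_{\rm N}$. The disinhibitory current is $M=\eta_{\rm A}M_{\rm A}+\eta_{\rm N}M_{\rm N}$. The amplitudes $M_{\rm A},M_{\rm N}$ are independent rectified Gaussians with fixed parameters.

Before each cycle, a *controller* chooses $\rho=(\rho_{\rm A},\rho_{\rm N})$ from a fixed range. It may also choose any threshold $\vartheta\ge\vartheta_0$, where $\vartheta_0>0$ is fixed. The controller knows the whole task and the whole past. The adaptive pairing rates of Aljadeff et al. are a special case.

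**Plasticity.** We consider all rules of the form

$$w_i\leftarrow\big[w_i+\varepsilon\,(UX_{\mu i}+V)\big]_0^1, \tag{2}$$

where $[\cdot]_0^1$ clips to $[0,1]$, and $U,V\in[-1,1]$ are functions of $(Y_\mu,\eta_{\rm A},\eta_{\rm N},y)$. These functions and the step size $\varepsilon>0$ may depend on $N$ and on the targets, but not on the inputs. Up to a common factor, the four-mechanism rule is

$$U=\alpha_{\rm H}(y-f)+\big[\eta_{\rm A}\alpha_{\rm A}(1+\beta)+\eta_{\rm N}\alpha_{\rm N}\big](y-\bar f),\qquad V=-\eta_{\rm A}\alpha_{\rm A}\beta\,(y-\bar f). \tag{3}$$

The $\alpha$'s are non-negative learning rates, not all zero. The parameter $\beta\ge0$ scales heterosynaptic depression, and $\bar f<1$ is a reference level.

**Residual plasticity.** A neuron that is correct and arbitrarily close to threshold responds with $y^\circ=\max\{Y_\mu,\Theta(M)\}$. Let $U^\circ$ be the value of $U$ at $y=y^\circ$, and let

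$$u_Y(\rho)=\mathbb E[U^\circ\mid Y_\mu=Y].$$

A rule has *residual plasticity* if, for one target value $Y_*$, the quantity $u_{Y_*}(\rho)$ keeps one sign and satisfies $|u_{Y_*}(\rho)|\ge u_*$ for all allowed $\rho$. Here $u_*>0$ does not depend on $N$. For Eq. (3),

$$u_1=\alpha_{\rm H}(1-f)+\big[\rho_{\rm A}\alpha_{\rm A}(1+\beta)+\rho_{\rm N}\alpha_{\rm N}\big](1-\bar f).$$

No term is negative, and Aljadeff et al. bound the pairing rates away from zero. Their rule therefore has residual plasticity for every fixed setting of its parameters.

## Residual plasticity imposes an error floor

The relevant number of associations is

$$P_*=\frac{N}{16f(1-f)\ln N}.$$

**Theorem 1.** *Take any rule (2) with residual plasticity. Fix $0<\gamma\le1/3$, and let $N\to\infty$ with $\liminf P/P_*>1/\gamma$. With probability tending to 1, the task is such that*

$$\mathcal E_T>N^{-\gamma}$$

*for every initial weight vector, every controller and every $T\ge\sqrt N+1/\varepsilon$.*

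In particular, if $P/P_*$ stays above a constant greater than 3, the neuron averages at least $N^{2/3-o(1)}$ errors per cycle. This is true even if it starts at a perfect solution.

The proof (Supp. Mat. S1–S5) rests on a competition between correction and forgetting. Suppose the error rate is $e$. Residual plasticity drives synapses into their bounds, where they lose their earlier state. As a result, errors can maintain a displacement of only about $\sqrt e$ per synapse. Such a displacement repairs only a fraction of about $e$ of the associations, up to logarithmic factors. The error rate therefore cannot fall much below that of a neuron whose synapses each see only their own input.

## The bound is nearly reached without feedback

**Theorem 2.** *With sufficiently slow learning and a suitably chosen constant threshold, each statement holds with probability tending to 1.*

*(a) Let $P=\lfloor0.8P_*\rfloor$. For suitable parameters and initial weights, the rule (3) makes no error in the first $\lceil\sqrt N+1/\varepsilon\rceil$ cycles.*

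*(b) Fix $\gamma>0$ and let $P=\lfloor0.8P_*/\gamma\rfloor$. There is a rule (2) with residual plasticity that does not depend on $y$, and for which $\limsup_{T\to\infty}\mathcal E_T\le N^{-\gamma}$ from any initial weights.*

The number of associations that the four-mechanism rule can retain without error thus lies between $0.8P_*$ and $(3+o(1))P_*$. At error rate $N^{-\gamma}$ with $\gamma\le1/3$, no rule with residual plasticity exceeds the load in (b) by more than 25%, asymptotically.

Aljadeff et al. used $N=3200$ and $f=0.2$, which gives $P_*\approx155$. Their main example has $P=140$. Our theorems are asymptotic, so this agreement is only suggestive.

## Subtracting the cholinergic baseline restores capacity

Is the floor caused by weak supervision? To test this, we switch off NE, fix $0<\rho_{\rm A}<1$, and measure the ACh gate relative to its pairing rate:

$$w_i\leftarrow\big[w_i+\varepsilon\,(\eta_{\rm A}-\rho_{\rm A})\,y\,X_{\mu i}\big]_0^1. \tag{4}$$

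This rule sees the target only through the ACh gate, and it has $u_0=u_1=0$.

**Theorem 3.** *Fix $0<\vartheta<f$ and let $p=\Pr(M_{\rm A}>\vartheta)>0$. Suppose some $w^*\in[0,1]^N$ satisfies $(2Y_\mu-1)d_\mu(w^*)\ge\kappa>0$ for all $\mu$. Then, from any initial weights, rule (4) gives*

$$\mathcal E_T\le\frac{1}{2(1-\rho_{\rm A})p\kappa}\Big(\varepsilon+\frac1{\varepsilon\rho_{\rm A}PT}\Big).$$

*A random task has such a solution with $\kappa=N^{-1/2}$ with probability at least $1-C\sqrt{P/N}$, where $C$ depends only on $f$ and $\vartheta$.*

Every task solvable with a positive margin is thus learned to any accuracy, however rare the pairing. For example, take $P=cN$ with $c$ small, $\varepsilon=N^{-2}$ and $T\ge N^3$. On 99% of tasks, the mean number of errors per cycle then tends to zero.

# Discussion

**Roles of plasticity mechanisms.** All three excitatory mechanisms in Eq. (3) potentiate active synapses after a correct spike. Heterosynaptic depression can offset the resulting growth of the total weight. It cannot offset the stimulus-specific part, because increasing $\beta$ increases $u_1$. At zero margin, the ratio between the neuron's capacity and what this rule retains therefore grows at least as $\ln N$. This does not contradict the comparison at matched margin in Aljadeff et al.

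Within our model, linear capacity at fixed pairing rates requires that $u_0$ and $u_1$ both vanish as $N$ grows. This gives a prediction for trained animals: stimulus-specific plasticity should average to zero over correct trials, separately for each response class.

**Other proposed mechanisms.** Senn and Fusi (2005) proved that bounded synapses can learn separable tasks if plasticity stops on correct trials. Theorem 1 is a quantitative converse: for rules (2), stopping at least on average is necessary. Loewenstein (2008) and Frémaux et al. (2010) showed that an uncancelled bias can disrupt reward-modulated learning. Residual plasticity is the counterpart of that bias here. To our knowledge, its cost in capacity had not been bounded for closed-loop learning.

Rule (4) combines known ideas: the reinforcement baseline (Williams, 1992), learning from positive labels with a known labelling rate (Elkan and Noto, 2008), and the perceptron convergence argument (Novikoff, 1962). Its role is to show that the ACh signal itself suffices. Alemi et al. (2015) and Rossbroich and Zenke (2023) give other biological routes to error correction.

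**Limitations.** We assume tight balance and do not analyse the inhibitory dynamics that produce it. Soft weight bounds are not covered. Theorem 1 concerns sustained performance, so it does not exclude passing through a good state and then switching plasticity off. The gap between the constants 0.8 and 1 remains open, as does the range $1/3<\gamma\le1$.

# Supplementary Material

## S1 Conventions and a property of the inputs

Let $c_f=\min(f,1-f)/2$. We first dispose of $P>N\ln N$. By Cover's count, the neuron realises at most $2(eP/N)^N=e^{o(P)}$ labellings. By Hoeffding's inequality, with probability tending to 1 each differs from $Y$ on at least $c_fP$ inputs. Each of the first $c_fP/2$ trials of a cycle then errs with probability at least $c_f/2$, which proves Theorem 1 in this case.

From now on $P\le N\ln N$. We condition on targets whose class sizes $P_1,P_0$ satisfy $|P_1-fP|\le P^{2/3}$. We write $x_i\in\{0,1\}^P$ for column $i$ of $X$ and $x$ for a generic column. Centred versions are $z=x-f$ and $Z=X-f$. Constants $c,C$ depend only on the fixed parameters, and $A\lesssim B$ means $A\le B(\ln N)^C$ for large $N$.

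Choose $\limsup P_*/P<\gamma_1<\gamma_2<\gamma$, and set

$$k=\lceil N^{1-\gamma_1}\rceil,\qquad s=\lceil N^{1-\gamma_2/2}\rceil,\qquad\tau=N^{-\gamma/2}.$$

Then $\tau N\ll s\ll\sqrt{kN}$, each by a power of $N$.

Call $X$ *regular* if, for every ordered list of distinct rows $\mu_1,\dots,\mu_m$, all $b_l\in[-1,1]$ and every set $I$ of columns,

$$\sum_{i\in I}\max_{r\le m}\Big|\sum_{l\le r}b_lZ_{\mu_li}\Big|\le C\sqrt{\ln N}\,\Big(m\sqrt{|I|}+|I|\sqrt m\Big). \tag{S1}$$

**Lemma 1.** *For large enough $C$, $X$ is regular with probability at least $1-N^{-2}$.*

*Proof.* By convexity we may take $b_l=\pm1$. Choose the rows, their signs, the set $I$, and a sign and an index $r$ for each column. For given $m$ and $|I|$ there are at most $(2P)^m(2NP)^{|I|}$ choices. Each gives a sum of at most $m|I|$ independent, centred, bounded terms. Apply Hoeffding's inequality and a union bound. ∎

## S2 Weights that depend on a single column

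For $F:\{0,1\}^P\to[0,1]$, define $w^F_i=F(x_i)$. The next lemma shows that even weights near $w^F$ make many errors.

**Lemma 2.** *Fix $F$ and a set $\mathcal R$ of at least $P(1-1/\ln N)$ rows. Let $G$ be the event that $X$ is regular and some $w\in[0,1]^N$ with*

$$\|w\|_1\ge\vartheta_0N/2,\qquad\|w-w^F\|_1\le s$$

*misclassifies at most $k$ rows of $\mathcal R$ for some threshold. Then $\Pr(G)\le e^{-s^2/2N}$ for large $N$, uniformly in $F$ and $\mathcal R$.*

*Proof.* Let $\sigma^2=\mathbb EF^2$. If $\sigma<\vartheta_0/4$, then $G$ requires $\sum_iF(x_i)$ to exceed its mean by $cN$. This has probability at most $e^{-c'N}$. So assume $\sigma\ge\vartheta_0/4$.

*Signal and noise.* The centred current $\xi_\mu=\sum_iF(x_i)Z_{\mu i}$ is a sum of i.i.d. terms with mean $m_\mu=\mathbb E[Fz_\mu]$. Put $\tilde m_\mu=\mathbb E[F^2z_\mu]$. Bessel's inequality gives $\sum m_\mu^2\le1$ and $\sum\tilde m_\mu^2\le1$. Since $z_\mu^2=f(1-f)+(1-2f)z_\mu$, each term has variance

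$$f(1-f)\sigma^2+(1-2f)\tilde m_\mu-m_\mu^2. \tag{S2}$$

This equals $f(1-f)\sigma^2+O(P^{-1/4})$ for all but $2\sqrt P$ rows.

Let $\bar m_1,\bar m_0$ be the averages of $m_\mu$ over the two classes in $\mathcal R$. Let $H(x)$ be the class-1 average of $z_\mu$ minus its class-0 average. Its variance is $(1+o(1))/P$. The central limit theorem, with bounded fourth moments, gives $P\,\mathbb EH_+^2\to1/2$. Since $F\ge0$,

$$\bar m_1-\bar m_0=\mathbb E[FH]\le\sigma\,(\mathbb EH_+^2)^{1/2}=(1+o(1))\frac{\sigma}{\sqrt{2P}}.$$

*Many rows lie on the wrong side.* Set $\ell=N(\bar m_0+\bar m_1)/2$. Within class 0, the numbers $m_\mu$ have empirical variance at most $C/P$. By Cantelli's inequality, a fraction at least $c/\ln N$ of them satisfy $m_\mu\ge\bar m_0-N^{-1/2}$. Discard the rows with exceptional variance. For each of the $N^{1-o(1)}$ rows left, the level $\ell+\sqrt N$ lies at most

$$(1+o(1))\sqrt{\frac N{8f(1-f)P}}+O(1)=(1+o(1))\sqrt{2(P_*/P)\ln N}+O(1)$$

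standard deviations above $\mathbb E\xi_\mu$. The Berry–Esseen error is $O(N^{-1/2})$. Hence the expected number of class-0 rows of $\mathcal R$ with $\xi_\mu\ge\ell+\sqrt N$ is at least $3k$.

Let $B$ be the event that there are at least $2k$ such rows and $X$ is regular. The count is at most $P$, so $\Pr(B)\ge k/P-N^{-2}\ge1/N$.

*Amplification.* The classifier in $G$ spikes when $(Zw)_\mu>\ell'$, for some $\ell'$. Let $G_0$ be the part of $G$ in which one can take $\ell'\le\ell$. Suppose $X\in B$ and $X'\in G_0$, with weights $w$, differ in at most $s$ columns. Then there are $k$ rows on which $\xi_\mu(X)-(Z'w)_\mu\ge\sqrt N$.

The vector $\xi(X)-Z'w$ is a sum of three vectors of the form $Zv$ or $Z'v$, with $\|v\|_\infty\le1$ and $\|v\|_1\le s$. Two come from the changed columns, and the third from $w^F(X')-w$. Summing over the $k$ rows and using (S1) gives

$$k\sqrt N\lesssim k\sqrt s+s\sqrt k.$$

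This is false for large $N$. So $B$ and $G_0$ are more than $s$ columns apart.

Apply the bounded-differences inequality (McDiarmid, 1989) to both tails of the Hamming distance from $B$, counted in columns. It gives $\Pr(B)\Pr(G_0)\le e^{-s^2/N}$. The case $\ell'>\ell$ is the same, using class-1 rows with $\xi_\mu\le\ell-\sqrt N$. Thus $\Pr(G)\le2Ne^{-s^2/N}$. ∎

## S3 An accurate neuron gives little feedback

Call a trial *discrepant* if $y\ne y^\circ$.

**Lemma 3.** *Let $X$ be regular. Let $\mathcal R$ be the rows not yet shown in the current cycle, and suppose each class makes up at least a fraction $c_f$ of $\mathcal R$. Let $e$ be the fraction of $\mathcal R$ now misclassified. Then the next trial is discrepant with probability $\lesssim e+|\mathcal R|^{-1/2}$. If $|\mathcal R|\ge P/2$ and $e\le c_f/2$, then also $\|w\|_1\ge\vartheta_0N/2$.*

*Proof.* We may assume $e\le c_f/2$. Write $d_\mu=\bar d+(Zw)_\mu/N$, where $\bar d=f\|w\|_1/N-\vartheta$. By (S1),

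$$\sum_{\mu\in\mathcal R}|d_\mu-\bar d|\lesssim\sqrt{|\mathcal R|}.$$

At least $c_f|\mathcal R|/2$ of these currents are positive, and at least as many are non-positive. Hence $|\bar d|\lesssim|\mathcal R|^{-1/2}$, which gives the last claim. The mean of $|d_\mu|$ over $\mathcal R$ obeys the same bound.

A discrepant trial that is not an error has $Y_\mu=0$ and $0<M_{\rm N}\le|d_\mu|$. Given $\mu$, this has probability at most $C|d_\mu|$. ∎

The condition on class proportions fails with probability at most $2e^{-c|\mathcal R|}$. Summing over the trials of any one cycle gives

$$\mathbb E[\text{discrepant trials}]\lesssim\mathbb E[\text{errors}]+\sqrt P. \tag{S3}$$

## S4 A reduced description of synaptic history

We number trials backwards from the present, so that trial 1 is the most recent.

**Lemma 4.** *Consider two synapses clipped to $[0,1]$. Let $S(r)$ and $R(r)$ be the sums of their last $r$ increments before clipping. Suppose their weights were equal $L$ trials ago, or that $|S(L)|\ge1$. Then their present weights differ by at most $\max_{r\le L}|S(r)-R(r)|$.*

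*Proof.* Let $v_r$ be the first weight $r$ trials ago, plus $S(r)$. Then $v_{r-1}$ is the median of $v_r$, $S(r-1)$ and $S(r-1)+1$, and $v_0$ is the present weight. The median is 1-Lipschitz in the maximum norm, which proves the first case.

A composition of projections onto intervals is a projection onto an interval or a point. So $v_0$ is the projection of $v_L$ onto a subinterval of $[0,1]$. If $S(L)\ge1$, every starting weight gives $v_L\ge1$. If $S(L)\le-1$, every starting weight gives $v_L\le0$. Either way the starting weight is irrelevant, and the first case applies. ∎

**Time windows.** Define

$$K_j=2^j\big\lceil1/(\varepsilon\sqrt P)\big\rceil,\qquad\lambda_j=\varepsilon K_j\sqrt P\ \ge 2^j.$$

Let $J$ be the first index with $\lambda_J\ge1/\tau$. Then $2^J\le2/\tau$, and so $K_J\le T/2$. Also, either $K_0=1$ or $\lambda_0\le2$.

Choose the present moment as follows. Pick a cycle uniformly from $K_J+1,\dots,T$. Stop after $q$ of its trials, with $q$ uniform in $\{0,\dots,\lfloor P/\ln N\rfloor\}$. Window $j$ consists of the last $L_j=q+K_jP$ trials. Put $L_{-1}=q+P$.

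**The surrogate.** With $W_l=fU_l+V_l$, the true sum for synapse $i$ is

$$R_i(r)=\varepsilon\sum_{l\le r}(U_lZ_{\mu_li}+W_l).$$

Let $\bar z_Y=P^{-1}\sum_{\mu:Y_\mu=Y}z_\mu$. For $r\le L_J$, we build a surrogate sum $S(r;x)$ from the following increments.

| Trial $l$ | Increment, divided by $\varepsilon$ |
|---|---|
| Recent: the current cycle and the one before | $U_lz_{\mu_l}+W_l$ |
| Intermediate: 2 to $\lceil\tau^{-2}\rceil$ cycles back | $U^\circ_lz_{\mu_l}+W_l$ |
| Old: all earlier cycles | $u_0(\rho_l)\bar z_0+u_1(\rho_l)\bar z_1+W_l$ |

The last two groups contribute three running sums: those of $\varepsilon W_l$, $\varepsilon u_0(\rho_l)$ and $\varepsilon u_1(\rho_l)$. We round these. Split each range $(L_{j-1},L_j]$ into at most $\lceil\sqrt P/\tau\rceil$ pieces of at most $\lceil\tau K_j\sqrt P\rceil$ trials. On each piece, replace each running sum by one nearby multiple of $\tau\lambda_j$. The sums move by at most $2\varepsilon$ per trial, so rounding changes $S$ by at most $C\tau\lambda_j$ in window $j$.

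Let $F_S(x)$ be the present weight of a synapse that starts at 0 at age $L_J$ and follows the rounded sums $S(\cdot;x)$.

**Counting surrogates.** Generate the gates by comparing independent uniform variables with the pairing rates. Let $\Omega$ consist of $q$ and the presentation orders, uniform variables and amplitudes of the recent and intermediate trials. Then $\Omega$ is independent of $X$. Its law does not depend on the controller, the initial weights or $T$.

Given $\Omega$, a surrogate is determined by three pieces of data:

- the gates in at most $\lceil\tau^{-2}\rceil+1$ cycles, with at most $(P+1)^2$ possibilities per cycle;
- the set of recent discrepant trials;
- the rounded sums, with at most $(C\sqrt P/\tau)^3$ possibilities per piece.

Let $\mathcal C(\Omega)$ be the set of all surrogates specified by such data with at most $\tau^2P(\ln N)^C$ recent discrepancies, for a large fixed $C$. This set does not depend on $X$, and

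$$\ln|\mathcal C(\Omega)|\lesssim\tau^{-2}+\tau^2P+\sqrt P/\tau\lesssim\tau^2N. \tag{S4}$$

The last step uses $\gamma\le1/3$.

**Few synapses have long memories.** Write $S(L_j;x)=n\cdot z+\text{const}$. Call $S$ *dispersed* if for every $j$ this vector satisfies $\|n\|_2\ge c_fu_*\lambda_j$ and $\|n\|_\infty\le3\varepsilon K_j$. For a fixed dispersed surrogate, the Berry–Esseen theorem gives

$$\Pr_x\big(|S(L_j;x)|<1\big)\le C\,\frac{1+\|n\|_\infty}{\|n\|_2}\le C'\max(1/\lambda_j,\tau).$$

Let $I_j=\{i:|S(L_j;x_i)|<1\}$. By Chernoff's bound, except with probability $e^{-\tau N}$,

$$|I_j|\le CN\max(1/\lambda_j,\tau). \tag{S5}$$

## S5 Proof of the error floor

Let $\mathcal R$ be the rows not yet shown in the current cycle; this set is determined by $\Omega$. Call $(X,\Omega)$ *good* if three conditions hold:

- $X$ is regular;
- the event $G$ of Lemma 2 fails for every $F_S$ with $S\in\mathcal C(\Omega)$;
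- (S5) holds for every $j$ and every dispersed $S\in\mathcal C(\Omega)$.

Both $s^2/N$ and $\tau N$ exceed $\tau^2N$ by a power of $N$. By (S4) and a union bound, $(X,\Omega)$ is good with probability $1-o(1)$. Hence, with probability $1-o(1)$, the task satisfies $\Pr(\text{good}\mid X)\ge3/4$. This property does not involve the controller, the initial weights or $T$.

Fix such a task, and suppose for contradiction that $\mathcal E_T\le\tau^2$. Steps 1–3 each hold with probability $1-o(1)$ over the run and the chosen moment.

**Step 1: discrepancies are rare.** The cycle at any given lag is uniform over at least $T/2$ cycles. By (S3), its expected number of discrepancies is $\lesssim\tau^2P$. Apply Markov's inequality to the recent trials and to each of the $J+1=O(\ln N)$ windows. It follows that the actual surrogate $S$ lies in $\mathcal C(\Omega)$, and that each window $j$ contains $\lesssim\tau^2K_jP$ discrepancies.

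**Step 2: $S$ is dispersed.** Each row is shown at most $K_j+1$ times in window $j$. Rounding changes $n_\mu$ by at most $C\tau\lambda_j/P$. So $\|n\|_\infty\le3\varepsilon K_j$.

Now sum $n_\mu$ over class $Y_*$. If every trial contributed its mean $u_{Y_*}(\rho_l)$, residual plasticity would make the absolute value of this sum at least $\varepsilon u_*K_jP_{Y_*}$. There are three corrections:

- fluctuations of $U^\circ_l$ about its mean contribute $\lesssim\varepsilon\sqrt{K_jP}$, by Azuma's inequality;
- recent discrepancies contribute $\lesssim\varepsilon\tau^2P$;
- rounding contributes at most $C\tau\lambda_j$.

Each is $o(\varepsilon K_jP)$. Cauchy–Schwarz then gives $\|n\|_2\ge c_fu_*\lambda_j$.

**Step 3: $S$ tracks the true sums.** Let $\Delta_{ij}=\max_{r\le L_j}|R_i(r)-S(r;x_i)|$. We claim that, for every $j$ and every set $I$ of synapses,

$$\sum_{i\in I}\Delta_{ij}\lesssim\tau\lambda_j\Big(|I|+\tau\sqrt{P|I|}\Big). \tag{S6}$$

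Rounding contributes at most $C\tau\lambda_j|I|$. Two other sources remain.

The first is the replacement of $U_l$ by $U_l^\circ$, which matters only on discrepant trials. Within a cycle these involve distinct rows. By (S1), a cycle with $m$ discrepancies contributes $\lesssim\varepsilon(m\sqrt{|I|}+|I|\sqrt m)$. Sum over the cycles of the window, using Step 1 and concavity of the square root. The total is

$$\lesssim\varepsilon K_j\Big(\tau^2P\sqrt{|I|}+|I|\tau\sqrt P\Big),$$

which is the right side of (S6).

The second source is the averaging of old trials. These occur in window $j$ only if $K_j>\tau^{-2}$. With $\hat u_l=u_{Y_{\mu_l}}(\rho_l)$, an old trial contributes

$$\varepsilon(U^\circ_l-\hat u_l)z_{\mu_l}+\varepsilon\big(\hat u_lz_{\mu_l}-u_0(\rho_l)\bar z_0-u_1(\rho_l)\bar z_1\big).$$

The first terms are bounded martingale differences in forward time. By the maximal form of Azuma's inequality, all their sums over intervals are $\lesssim\varepsilon\sqrt{K_jP}$, for all $i$ and $j$.

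The second terms sum to zero over a complete cycle. Over part of a cycle they form a centred sum sampled without replacement. By Hoeffding's inequality, this exceeds $\varepsilon\sqrt{K_jP}\ln N$ in absolute value with probability at most $2e^{-cK_j\ln^2N}$. That allows a union bound over the $K_jP$ positions and all $i,j$.

Finally, $\varepsilon\sqrt{K_jP}=\lambda_j/\sqrt{K_j}\le\tau\lambda_j$. This proves (S6).

**Step 4: the weights are close to $w^{F_S}$.** With probability at least $1/2$, Steps 1–3 hold and $(X,\Omega)$ is good. Let $I_{-1}$ contain all synapses. For $i\notin I_J$, take the first $j$ with $i\notin I_j$. Then $i\in I_{j-1}$, and Lemma 4 gives $|w_i-F_S(x_i)|\le\Delta_{ij}$. Therefore

$$\|w-w^{F_S}\|_1\le|I_J|+\sum_{j=0}^J\ \sum_{i\in I_{j-1}}\Delta_{ij}.$$

By (S5), $|I_J|\le C\tau N$. The term $j=0$ vanishes if $K_0=1$, because that window contains only recent trials. Otherwise $\lambda_0\le2$, and the term is $\lesssim\tau N$ by (S6). For $j\ge1$ we have $|I_{j-1}|\le CN/\lambda_j$ and $\lambda_j\le2/\tau$. So (S6) bounds the term by

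$$\lesssim\tau N+\tau^2\sqrt{\lambda_jPN}\lesssim\tau N.$$

Altogether $\|w-w^{F_S}\|_1\lesssim\tau N$, which is less than $s$.

**Step 5: contradiction.** If $\|w\|_1\ge\vartheta_0N/2$, the failure of $G$ means that more than $k$ rows of $\mathcal R$ are misclassified. If not, Lemma 3 gives the same conclusion. The next row is uniform in $\mathcal R$, so the next trial errs with overall probability at least $k/2P$.

That trial was chosen uniformly from a fraction at least $1/(2\ln N)$ of all trials. Thus

$$\mathcal E_T\ge\frac{k}{4P\ln N}\ge\frac{N^{-\gamma_1}}{4\ln^2N}>\tau^2.$$

This contradicts our assumption and proves Theorem 1. ∎

## S6 Rules that approach the bound

We prove Theorem 2. The static part is a standard signal-to-noise calculation for clipped Hebbian weights (compare Sompolinsky, 1986).

**The target weights.** Define $H$ as in Supp. Mat. S2, using all rows. Let $D(x)$ be a unit-variance linear combination of $\bar z_0$ and $\bar z_1$, with correlation $\chi>0$ with $H$. Take $F=\Theta(D-\zeta)$, and let $\phi$ and $Q$ be the standard normal density and upper tail.

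By symmetry, $m_\mu$ and $\tilde m_\mu$ depend only on the class, so both are $O(P^{-1/2})$. The central limit theorem gives

$$\bar m_1-\bar m_0=\frac{\chi\phi(\zeta)+o(1)}{\sqrt P},$$

and the variance (S2) is $f(1-f)Q(\zeta)+o(1)$. Set $\vartheta=f\|w^F\|_1/N+(\bar m_0+\bar m_1)/2$, which tends to $fQ(\zeta)$. By Bernstein's inequality, a given row fails to be strictly on the correct side with probability at most

$$N^{-[2\chi^2\phi(\zeta)^2/Q(\zeta)-o(1)]\,P_*/P}.$$

At $\zeta=0.612$ we have $2\phi^2/Q>0.809$. So the bracket exceeds $0.805$ when $\zeta$ is near $0.612$ and $\chi$ is near 1.

At the load in (a), a union bound shows that $w^F$ is strictly correct on all rows. At the load in (b), Markov's inequality shows that it is strictly correct on all but a fraction $N^{-\gamma}/2$. Both statements hold with probability tending to 1.

**Part (a).** Set $\alpha_{\rm N}=0$ and $M_{\rm N}=0$, and keep $\rho_{\rm A}$ constant. Let $\delta=\rho_{\rm A}\alpha_{\rm A}(1-\bar f)/\alpha_{\rm H}$. While the weights are error-free, $y=Y_\mu$ on every trial. The mean increment per cycle is then proportional to

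$$\big[1-f+\delta(1+\beta)\big]P\bar z_1-fP\bar z_0+f(P_1-fP)+\delta P_1\big[f-(1-f)\beta\big].$$

This is a positive multiple of some $D-\zeta$. A small fixed $\delta>0$ makes $\chi$ near 1. A choice $\beta=f/(1-f)+o(1)$ puts $\zeta$ near $0.612$. By avoiding finitely many values of $\beta$, we make the mean increment non-zero for every column that is not all ones on class 1. With probability tending to 1, this covers every synapse.

Start at $w^F$, and let $\varepsilon\to0$ with $N$ fixed. Consider the process in which $y=Y_\mu$ is imposed. By the law of large numbers, its increment sums over $O(1/\varepsilon)$ cycles converge uniformly to straight lines. Each line pushes its synapse against the bound at which it started. By Lemma 4, the weights stay in an error-free neighbourhood of $w^F$ with probability tending to 1. On that event, this process coincides with the true one.

**Part (b).** Take $U=\eta_{\rm A}-\rho_{\rm A}P_1/P$ and a constant $V$, with $\rho_{\rm A}$ fixed. Then $u_1=\rho_{\rm A}P_0/P$, so the rule has residual plasticity. Its mean increment per cycle is

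$$\varepsilon\big[\rho_{\rm A}(P_0P_1/P)H+PV\big].$$

Thus $\chi=1$. Choose $V$ so that $\zeta$ is near $0.612$ and no column has zero mean increment.

Take a window of $\lceil A/\varepsilon\rceil$ cycles, with $A$ so large that every mean displacement exceeds 1 in absolute value. By Lemma 4 and the law of large numbers, the weights at the end of the window converge in probability to $w^F$ as $\varepsilon\to0$. The convergence is uniform in the starting weights and in the position of the window. This gives (b).

There are finitely many tasks for each $N$, so in both parts $\varepsilon$ can be chosen independently of the inputs. ∎

## S7 Learning with a subtracted baseline

We prove Theorem 3.

**Convergence.** Let $\Psi=\|w-w^*\|_2^2/N\le1$ and $U=(\eta_{\rm A}-\rho_{\rm A})y$. Clipping does not increase $\Psi$, so on each trial

$$\Delta\Psi\le2\varepsilon U\big(d_\mu(w)-d_\mu(w^*)\big)+\varepsilon^2U^2.$$

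Condition on the past and on $\mu$. Always $\mathbb EU^2\le\rho_{\rm A}$, and the mean of $U$ is as follows.

| Trial | Mean of $U$ | $d_\mu(w)-d_\mu(w^*)$ |
|---|---|---|
| Correct, either class | $0$ | any value |
| $Y_\mu=0$, $d_\mu>0$ | $-\rho_{\rm A}$ | $\ge\kappa$ |
| $Y_\mu=1$, $d_\mu\le0$ | $\ge\rho_{\rm A}(1-\rho_{\rm A})p$ | $\le-\kappa$ |

The last row uses $d_\mu\ge-\vartheta$. Summing over $PT$ trials gives

$$2\varepsilon\rho_{\rm A}(1-\rho_{\rm A})p\kappa\,PT\,\mathcal E_T\le1+\varepsilon^2\rho_{\rm A}PT,$$

which is the stated bound.

**Existence of a solution.** Write $w^*=(\vartheta/f)\mathbf 1+v$, with $\|v\|_\infty\le c_0=\min(\vartheta/f,1-\vartheta/f)$. All margins equal $N^{-1/2}$ if

$$Xv=h:=\sqrt N\,(2Y-\mathbf 1)-(\vartheta/f)Z\mathbf 1.$$

Here $\mathbb E\|h\|_2\le2\sqrt{NP}$. The convex set of attainable vectors $Xv$ has support function $c_0\sum_i|g\cdot x_i|$.

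For a unit vector $g$, comparing second and fourth moments gives $\mathbb E|g\cdot x|\ge c_1>0$. Symmetrisation and the contraction inequality (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|g\|_2=1}\Big|\sum_i\big(|g\cdot x_i|-\mathbb E|g\cdot x|\big)\Big|\le4\sqrt{NP}.$$

By Markov's inequality, with probability at least $1-C\sqrt{P/N}$ the attainable set contains the centred ball of radius $c_0c_1N/2$, and this ball contains $h$. ∎
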